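\documentclass[12pt]{amsart}

\usepackage{mathtools, amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[a4paper, margin=2.71cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\ve}{\varepsilon}

\title[Long-Time Concentration of Stable Occupancy Processes]
{A Random-Walk Criterion for Long-Time Concentration\\ of Stable Occupancy Processes on Finite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study discrete-time occupancy processes with Lipschitz update rules on a finite graph of minimum degree~$\delta$. Sclosa, Mandjes and Bick bounded the distance between neighborhood averages and their deterministic counterparts by~$\delta^{-1/2}$ times a factor that is exponential in time. We show that if the deterministic trajectory is locally exponentially stable in the supremum norm, then the error has Gaussian tails at scale~$\delta^{-1/2}$, with no factor depending on time, until a time determined by the random walk and the volume growth of the graph. This time is at least of order~$\delta$ on every graph, exponential in the number of vertices on sufficiently good regular expanders, and doubly exponential in the dimension on hypercubes. Examples show that the criterion is sharp up to constants. We also obtain Gaussian tails in the original bound with no additional hypothesis.
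\end{abstract}

\maketitle

\section{Introduction}
\noindent
In an occupancy process every vertex of a graph is empty or occupied, and all vertices are updated in parallel with probabilities that depend on their neighbors. Examples include epidemic and metapopulation models, non-linear voter models and, on line graphs, dynamic random graphs. Sclosa, Mandjes and Bick~\cite{SMB} proved that for Lipschitz update rules the local averages follow a deterministic process, with an error controlled by a random walk. Their bound does not involve the number of vertices, but it grows exponentially in time. On a graph of degree~$\delta$ it is informative for about~$\log\delta$ steps. Here we ask how long concentration really lasts.

We prove three theorems. The first gives the random-walk bound Gaussian tails and, when vertices forget their own past states exponentially fast, adapts it to the actual growth rate of deterministic perturbations. The second is the main result. It shows that along a stable trajectory the error does not grow at all, up to a time governed by how far the random walk keeps spreading quickly. The third shows that this time cannot be improved in general.

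The approximation bounds for general networks in~\cite{BMP,HMP,SK,KR} concern bounded or logarithmic times. Longer times have been reached for mean-field interaction~\cite{BW,CC}, under contraction hypotheses~\cite{BBL,LP}, for the Kuramoto model on graphs close to the complete graph in cut norm~\cite{Cop}, and for biased majority dynamics when degrees are much larger than the logarithm of the number of vertices~\cite{CMQR}. Expansion is also known to stabilize noisy majority rules on infinite graphs, see~\cite{DG}. Our main result assumes only local stability, and it applies to every finite graph without isolated vertices.

\smallskip

We use the setting of~\cite{SMB}. Let~$G=(V,E)$ be a finite simple graph with minimum degree~$\delta\geq1$. We write~$N_v$ for the set of neighbors of~$v$, and~$B(v,t)$ for the set of vertices within distance~$t$ of~$v$. Let~$\Pi$ be the transition matrix of the simple random walk, and let~$\pi_{v,w}(s)=(\Pi^s)_{vw}$. The \emph{neighborhood average} of~$z\in[0,1]^V$ at~$v$ is~$z_{N_v}=(\Pi z)_v$.

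\begin{definition}
Given~$f,g:[0,1]\to[0,1]$, put
\[
\gamma(z,y)=z(1-f(y))+(1-z)g(y),\qquad \Gamma(z)_v=\gamma(z_v,z_{N_v}).
\]
The \emph{occupancy process} is the Markov chain~$X(t)$ on~$\{0,1\}^V$ in which, given~$X(t)$, the coordinates of~$X(t+1)$ are independent with mean vector~$\Gamma(X(t))$. The \emph{deterministic process} is given by~$x(t+1)=\Gamma(x(t))$.
\end{definition}

Throughout, $f$ and~$g$ are $M$-Lipschitz and~$X(0)=x(0)$ is a fixed element of~$\{0,1\}^V$. The quantity of interest is
\[
Y_v(t)=\abs{X_{N_v}(t)-x_{N_v}(t)}.
\]
The main theorem of~\cite{SMB} states that
\begin{equation}\label{eq:source}
\E Y_v(t)\leq\sigma_v(t):=\sum_{s=0}^{t-1}\binom{t}{s+1}
\left[\sum_{w\in V}\frac{\pi_{v,w}(s)}{\sqrt{\deg w}}\right]M^s .
\end{equation}
On a regular graph,~$\sigma_v(t)=M^{-1}((1+M)^t-1)\,\delta^{-1/2}$.

\subsection{Main results}
The rate~$1+M$ in~\eqref{eq:source} is a worst case over all trajectories. The next definition describes one given trajectory. Put~$a(y)=1-f(y)-g(y)$.

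\begin{definition}\label{def:rates}
Let~$K\geq1$ and~$r,\rho,\alpha>0$. The deterministic process has \emph{growth rate}~$\rho$ if
\begin{equation}\label{eq:growth}
\norm{\Gamma^k(z)-x(s+k)}_\infty\leq K\rho^k\norm{z-x(s)}_\infty
\end{equation}
for all~$s,k\geq0$ and all~$z\in[0,1]^V$ with~$\norm{z-x(s)}_\infty\leq r$. It is \emph{stable} if this holds with~$\rho<1$. It has \emph{memory rate}~$\alpha$ if
\begin{equation}\label{eq:memory}
\prod_{j=s}^{s+k-1}\abs{a(x_{N_w}(j))}\leq K\alpha^k
\qquad\text{for all }w\in V\text{ and }s,k\geq0 .
\end{equation}
\end{definition}

Every trajectory has growth rate~$1+M$. Every trajectory also has a memory rate~$\alpha<1$, provided that there is no point where~$f=g=0$ or~$f=g=1$. Stability is a local property: the map~$\Gamma$ may have other attractors, and~$M$ may be large.

\begin{theorem}[Gaussian Concentration of Neighborhood Averages]\label{thm:gauss}
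Let~$v\in V$ and~$t\geq1$.
\begin{enumerate}[(i)]
\item With no further hypothesis,
$\E\exp\big(Y_v(t)^2/\sigma_v(t)^2\big)\leq\sqrt2$.
\item Suppose that the deterministic process has growth rate~$\rho$ and memory rate~$\alpha<1$, and let~$\lambda>\max\{\rho,\alpha\}$. There are~$c,C>0$, depending only on~$M,K,r,\rho,\alpha,\lambda$, such that for every~$u\geq0$,
\begin{equation}\label{eq:gauss}
\E\big(Y_v(t)-u\big)_+\leq\sum_{s=0}^{t-1}
\left[\sum_{w\in V}\frac{\pi_{v,w}(s)}{\sqrt{\deg w}}\,e^{-c\,u_s^2\deg w}\right]C^{s+1},
\end{equation}
where~$u_s=\min\{1,u\lambda^{-s},u\lambda^{-t}\}$. If moreover~$\lambda>1$, then~$\E Y_v(t)\leq C\lambda^t\delta^{-1/2}$.
\end{enumerate}
\end{theorem}

By Jensen's inequality, part~(i) implies~\eqref{eq:source} with an additional factor~$0.59$. This part is easy: it is the recursion of~\cite{SMB}, run in an Orlicz norm. Part~(ii) replaces~$1+M$ by any number above~$\max\{1,\rho\}$. When~$\lambda<1$, the terms of the random-walk sum are damped more and more strongly as the walk gets longer.

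This damping stops improving once~$u_s=1$. On a regular graph, \eqref{eq:gauss} is therefore useful up to times of order~$\delta$. To go further we need a second feature of the walk. For a probability vector~$\mu$ on~$V$, the number~$\norm{\mu}_2^2=\sum_w\mu_w^2$ is the probability that two independent walkers with law~$\mu$ are at the same vertex.

\begin{definition}\label{def:dispersion}
For~$\ve\in(0,1)$, the \emph{dispersion number} of~$G$ is
\[
\nu_\ve(G)=\min\Big\{\norm{\mu\Pi}_2^{-2}:\ \mu\text{ is a probability vector and }
\norm{\mu\Pi}_2\geq\ve\norm{\mu}_2\Big\}.
\]
\end{definition}

In words, each step of the walk reduces the collision probability by a factor~$\ve^2$ until that probability is at most~$1/\nu_\ve(G)$. The uniform vector is admissible in the minimum, and the entries of~$\mu\Pi$ are at most~$1/\delta$. Hence
\[
\delta\leq\nu_\ve(G)\leq\abs V .
\]
The dispersion number is a relative of the spectral profile~\cite{GMT}. On regular graphs it measures the size of the smallest set that retains the walker for one step with constant probability, see Lemma~\ref{lem:traps}.

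\begin{theorem}[Long-Time Concentration]\label{thm:long}
Suppose that the deterministic process is stable. There are~$\ve\in(0,1)$ and~$c,C>0$, depending only on~$M,K,r,\rho$, with the following property. If~$v\in V$ and~$t\geq1$ satisfy
\begin{equation}\label{eq:horizon}
\min\big\{t,\ \log\big(t\abs{B(v,t)}\big)\big\}\leq c\,\nu_\ve(G),
\end{equation}
then
\begin{equation}\label{eq:long}
\P\big(Y_v(t)\geq u\big)\leq Ce^{-c\delta u^2}\qquad\text{for all }u\geq0 .
\end{equation}
In particular,~$\E Y_v(t)\leq C\delta^{-1/2}$.
\end{theorem}

Up to constants, \eqref{eq:long} is Hoeffding's bound for an average of~$\delta$ independent states. Condition~\eqref{eq:horizon} holds on every graph for~$t\leq c\delta$, whatever the number of vertices. It also holds for~$t\leq\abs V^{-1}e^{c\nu_\ve(G)}$.

To state a converse, fix~$\kappa\in(0,1/3]$. Let~$g$ be equal to~$\kappa/4$ on~$[0,\kappa/2]$, equal to~$1$ on~$[\kappa,1]$, and affine in between. Let~$f=1-g$ and~$x(0)=0$. We call this the \emph{threshold process} with parameter~$\kappa$. Here~$x_v(t)=\kappa/4$ for all~$t\geq1$. On every graph this trajectory is stable, with~$M=2/\kappa$, $K=1$, $r=\kappa/4$ and~$\rho=1/2$. We call a regular graph an \emph{$\ve$-expander} if its transition matrix has norm at most~$\ve/2$ on the orthogonal complement of the constants.

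\begin{theorem}[Loss of Concentration]\label{thm:sharp}
Let~$\ve\in(0,1)$.
\begin{enumerate}[(i)]
\item Consider the threshold process with~$\kappa=\ve^4/64$ on any regular graph~$G$. There is a vertex~$v$ such that~$\P(Y_v(t)\geq\kappa/2)\geq1/2$ whenever~$\log t\geq8\log(4/\kappa)\,\nu_\ve(G)$.
\item Let~$G$ be the tensor product of an $\ve$-expander~$G_1$ on~$m$ vertices with any cubic graph~$G_2$, and consider the threshold process with~$\kappa=1/3$. For every vertex~$v$,
\[
\P\big(Y_v(3t)\geq1/2\big)\geq1/2\qquad\text{whenever}\quad
\log\big(t\abs{B(v,t)}\big)\geq6\nu_\ve(G).
\]
If~$G_2$ has girth greater than~$8m$, then also~$\P(Y_v(12m)\geq1/2)\geq1/2$, and~$12m\leq24\nu_\ve(G)$.
\end{enumerate}
\end{theorem}

For large~$\delta$ these conclusions are incompatible with~\eqref{eq:long}. The rule in~(ii) does not depend on~$\ve$, so we may take for~$\ve$ the value that Theorem~\ref{thm:long} provides. On these products, condition~\eqref{eq:horizon} is then necessary as well as sufficient, up to the value of~$c$ and a factor~$3$ in time. If~$G_1$ is complete, then~$12m=4\delta+12$. Thus the time of order~$\delta$ is the best one valid on all graphs.

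\subsection{Consequences: attracting equilibria and graph families}
Sections~\ref{sec:gauss}, \ref{sec:long} and~\ref{sec:sharp} contain the proofs of the three theorems. In Section~\ref{sec:method} we extend the deterministic method of~\cite{SMB} to the times allowed by~\eqref{eq:horizon}. We also give a test for stability, which covers a supercritical SIS epidemic. In Section~\ref{sec:families} we estimate the dispersion number for graphs of small codegree, expanders, hypercubes and the line graph of the complete graph.

\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}
\noindent
The obstacle in part~(ii) is that~\eqref{eq:growth} concerns the supremum norm. In that norm~$X(t)$ is not close to~$x(t)$, and on a large graph even the neighborhood averages are not close. We therefore split the error into a uniformly small part, to which~\eqref{eq:growth} applies, and an excess, which is transported by the random walk. A short probabilistic step controls the noise, and a pathwise step carries out the splitting.

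Products, absolute values, positive parts and inequalities of vectors are taken coordinatewise, and numbers are identified with constant vectors. Since~$\gamma(z,y)=g(y)+a(y)z$ is $M$-Lipschitz in~$y$, all~$z,z',y,y'\in[0,1]$ satisfy
\begin{equation}\label{eq:basic}
\abs{\gamma(z,y)-\gamma(z',y')-a(y')(z-z')}\leq M\abs{y-y'}.
\end{equation}
As~$\abs a\leq1$, it follows that
\begin{equation}\label{eq:lip}
\abs{\Gamma(z)-\Gamma(z')}\leq A\abs{z-z'},\qquad A=I+M\Pi .
\end{equation}

Let~$(\F_t)$ be the filtration generated by~$X$, and put~$\xi(s)=X(s)-\Gamma(X(s-1))$. Given~$\F_{s-1}$, the coordinates of~$\xi(s)$ are independent and centered, and each lies in an interval of length one. We will restart the deterministic process from the random state at time~$q$. For~$0\leq q\leq s\leq t$ define
\[
x^q(t)=\Gamma^{t-q}(X(q)),\quad
Y^q(t)=\abs{\Pi(X(t)-x^q(t))},\quad
a^q(s,t)=\prod_{j=s}^{t-1}a(\Pi x^q(j)).
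\]
Then~$x^0=x$, $Y^0=Y$, and~$a^q(s,t)$ is $\F_q$-measurable. Iterating~\eqref{eq:basic} gives
\begin{equation}\label{eq:duhamel}
X(t)-x^q(t)=\sum_{s=q+1}^ta^q(s,t)\big(\xi(s)+R^q(s)\big),
\qquad\abs{R^q(s)}\leq MY^q(s-1).
\end{equation}

For a real random variable~$U$, let~$\norm U_*=\inf\{\sigma>0:\E e^{U^2/\sigma^2}\leq\sqrt2\}$. This is an Orlicz norm, and it is monotone in~$\abs U$. If~$\norm U_*\leq\sigma$, then Jensen's inequality and integration of the tail give
\begin{equation}\label{eq:orlicz}
\E\abs U\leq\sigma,\qquad\E(\abs U-u)_+\leq2\sigma e^{-u^2/\sigma^2}\quad(u\geq0).
\end{equation}

\begin{lemma}\label{lem:hoeffding}
Let~$\mathcal T$ be a finite non-empty set of positive times. For~$s\in\mathcal T$, let~$\phi(s)$ be an $\F_{s-1}$-measurable vector with~$\abs{\phi(s)}\leq1$. Then~$U=\sum_{s\in\mathcal T}\big(\Pi(\phi(s)\xi(s))\big)_w$ satisfies~$\norm U_*\leq\sqrt{\abs{\mathcal T}/\deg w}$. If~$\mathcal T=\{s\}$, the same holds conditionally on~$\F_{s-1}$.
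\end{lemma}

\begin{proof}
Put~$\sigma^2=\abs{\mathcal T}/\deg w$. Hoeffding's lemma, applied conditionally at each time, gives~$\E e^{\theta U}\leq e^{\theta^2\sigma^2/8}$ for all real~$\theta$. Substitute~$\theta=\sqrt2\,\mathcal N/\sigma$, where~$\mathcal N$ is an independent standard normal variable, and average. This gives~$\E e^{U^2/\sigma^2}\leq\E e^{\mathcal N^2/4}=\sqrt2$. The conditional statement has the same proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(i)]
Apply~$\Pi$ to~\eqref{eq:duhamel} with~$q=0$. By Lemma~\ref{lem:hoeffding},
\[
\norm{Y_v(t)}_*\leq\sqrt{\frac t{\deg v}}+M\sum_{s=1}^{t-1}\sum_w\Pi_{vw}\norm{Y_w(s)}_* .
\]
The identity~$\sum_{j<t}\binom j{s+1}=\binom t{s+2}$ shows that
\[
\sigma_v(t)=\frac t{\sqrt{\deg v}}+M\sum_{s=1}^{t-1}\sum_w\Pi_{vw}\,\sigma_w(s).
\]
Hence~$\norm{Y_v(t)}_*\leq\sigma_v(t)$ by induction on~$t$.
\end{proof}

For the rest of this section we assume the hypotheses of part~(ii), and constants depend only on the parameters listed there. Fix~$\beta$ with~$\alpha<\beta<\min\{1,\lambda\}$.

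We first collect all the noise created at time~$s\geq1$ in one vector. Given an integer~$n\geq1$, put~$\Lambda=K/(1-\alpha/\beta)+n^2\beta^{-n}$ and
\[
\zeta(s)=\frac1\Lambda\sum_{(q,j)}\beta^{s-j}\abs{\Pi\big(a^q(s,j)\xi(s)\big)}.
\]
The sum runs over the pairs with~$0\leq q<s\leq j$ such that~$q=0$ or~$j\leq q+n$. At most~$n^2$ of these have~$q\geq1$. Together with~\eqref{eq:memory}, this shows that
\begin{equation}\label{eq:zeta}
\zeta(s)=\sum_m\abs{\Pi(\phi_m\xi(s))},\qquad\abs{\phi_m}\leq\omega_m,\qquad\sum_m\omega_m\leq1,
\end{equation}
for $\F_{s-1}$-measurable vectors~$\phi_m$ and deterministic numbers~$\omega_m$. Therefore~$0\leq\zeta(s)\leq1$, and Lemma~\ref{lem:hoeffding} gives
\begin{equation}\label{eq:zetanorm}
\norm{\zeta_w(s)}_*\leq(\deg w)^{-1/2},
\end{equation}
also conditionally on~$\F_{s-1}$.

Given~$r_0>0$, a \emph{tube} is a sequence~$h_0,\dots,h_T$ in~$[0,r_0]$ with~$h_{s-1}\leq h_s/\lambda$ for~$1\leq s\leq T$. The \emph{excess} over the tube is~$Z(s)=(Y(s)-h_s)_+$. Note that~$Z(0)=0$. The next lemma is the pathwise step.

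\begin{lemma}\label{lem:core}
There are constants~$n\geq1$, $r_0\in(0,1]$ and~$C_0\geq1$ such that, for every tube and all~$1\leq t\leq T$,
\[
Y(t)\leq\tfrac12h_t+C_0\R(t),\qquad
\R(t)=\sum_{j=0}^{t-1}\beta^j\left(\sum_{i=0}^{j\wedge n}\Pi^i\zeta(t-j)+\sum_{i=1}^{j\wedge n}\Pi^iZ(t-j)\right).
\]
\end{lemma}

\begin{proof}
We use integers~$n>k\geq1$ and a number~$r_0\in(0,1]$ with~$MKr_0\leq(1-\alpha)r$. They are chosen at the end, and~$C$ may depend on~$k$ and~$n$. Fix~$t$, and write~$\R=\R(t)$ and~$q=(t-n)_+$.

\emph{Step 1: recent noise.}
For~$q\leq j\leq t$, equation~\eqref{eq:duhamel} gives
\[
Y^q(j)\leq\Lambda\sum_{s=q+1}^j\zeta(s)+M\Pi\sum_{s=q+1}^{j-1}Y^q(s).
\]
An induction of at most~$n$ steps yields~$Y^q(j)\leq C\sum_{s=q+1}^j\sum_{i=0}^{j-s}\Pi^i\zeta(s)$. Hence
\begin{equation}\label{eq:recent}
\Pi^lY^q(j)\leq C\R\qquad(q\leq j\leq t,\ 0\leq l\leq t-j).
\end{equation}
If~$t\leq n$, then~$q=0$ and the lemma follows. From now on~$q=t-n\geq1$.

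Put~$p=t-k$. For~$q\leq j\leq t$, put~$e(j)=\abs{\Pi(x^q(j)-x(j))}$ and~$b(j)=Z(j)+Y^q(j)$. The triangle inequality and~\eqref{eq:recent} give
\begin{equation}\label{eq:eb}
e(j)\leq h_j+b(j),\qquad\Pi^lb(j)\leq C\R\quad(1\leq l\leq t-j).
\end{equation}

\emph{Step 2: forgetting the state at time~$q$.}
Define a sequence in~$[0,1]^V$ by
\[
z(q)=x(q),\qquad z(j+1)=\gamma\big(z(j),\Pi x^q(j)\big),
\]
and let~$D(j)=\abs{\Pi(x^q(j)-z(j))}$. We have~$x^q(j)-z(j)=a^q(q,j)(X(q)-x(q))$. Replace~$a^q$ by~$a^0$, and expand~$X(q)-x(q)$ by~\eqref{eq:duhamel}. Using~\eqref{eq:memory}, we get
\begin{equation}\label{eq:D}
D(j)\leq\sum_{s=1}^q\Big(\Lambda\beta^{j-s}\zeta(s)+MK\alpha^{j-s}\,\Pi Y(s-1)\Big)
+\Pi\abs{a^q(q,j)-a^0(q,j)}.
\end{equation}

Write~$a(\Pi x^q(i))=a(\Pi x(i))+d_i$, so that~$\abs{d_i}\leq\min\{2,2Me(i)\}$, and expand the product~$a^q(q,j)$. The terms with exactly one factor~$d_i$ are~$a^0(q,i)\,d_i\,a^0(i+1,j)$. There are at most~$2^n$ terms with two or more such factors, and each is bounded by~$2^{n-2}\max_id_i^2$. Therefore
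\begin{equation}\label{eq:product}
\abs{a^q(q,j)-a^0(q,j)}\leq\sum_{i=q}^{j-1}\Big(2MK^2\alpha^{j-q-1}e(i)+4^nM^2e(i)^2\Big).
\end{equation}
Since~$e(i)\leq1$ and~$h_i\leq r_0\leq1$, \eqref{eq:eb} implies~$e(i)^2\leq r_0h_i+2b(i)$.

Insert this bound, \eqref{eq:eb}, \eqref{eq:product} and~$Y(s-1)\leq h_{s-1}+Z(s-1)$ in~\eqref{eq:D}. We claim that
\begin{equation}\label{eq:Dbound}
\Pi^lD(j)\leq\eta h_t+C\R\qquad(p\leq j\leq t,\ 0\leq l\leq t-j),
\end{equation}
where
\[
\eta=\frac{MK\alpha^{n-k}\lambda^{-n}}{\lambda-\alpha}
+n\max\{1,\lambda^{-n}\}\Big(2MK^2\alpha^{n-k-1}+4^nM^2r_0\Big).
\]
Indeed, the terms containing~$h$ sum to at most~$\eta h_t$, because~$j-q\geq n-k$ and~$h_i\leq\lambda^{i-t}h_t$. The terms~$\Pi^{l+1}b(i)$ with~$i<j$ are covered by~\eqref{eq:eb}. The remaining terms are multiples of~$\beta^{j-s}\Pi^l\zeta(s)$ and~$\alpha^{j-s}\Pi^{l+1}Z(s-1)$ with~$s\leq q$. They sum to at most~$C\R$, because~$t-j\leq k$ and~$l+1\leq n\leq t-s$.

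\emph{Step 3: applying the growth bound.}
By~\eqref{eq:basic}, \eqref{eq:memory} and~\eqref{eq:eb},
\[
\abs{z(p)-x(p)}\leq MK\sum_{j=q}^{p-1}\alpha^{p-1-j}e(j)\leq\bar h+MK\sum_{j=q}^{p-1}b(j),
\]
where
\[
\bar h=MK\sum_{j=q}^{p-1}\alpha^{p-1-j}h_j\leq\min\Big\{r,\ \frac{MK\lambda^{-k}}{\lambda-\alpha}\,h_t\Big\}.
\]
Let~$\bar z$ be the coordinatewise projection of~$z(p)$ onto~$[x(p)-\bar h,x(p)+\bar h]$. Then~$\bar z\in[0,1]^V$ and~$\abs{z(p)-\bar z}\leq MK\sum_{j=q}^{p-1}b(j)$. Apply~\eqref{eq:growth} to~$\bar z$, and~\eqref{eq:lip} to the pair~$z(p),\bar z$. This gives
\[
\abs{\Gamma^k(z(p))-x(t)}\leq K\rho^k\bar h+MKA^k\sum_{j=q}^{p-1}b(j).
\]
Moreover~$\abs{z(j+1)-\Gamma(z(j))}\leq MD(j)$, so that
\[
\abs{z(t)-\Gamma^k(z(p))}\leq M\sum_{j=p}^{t-1}A^{t-1-j}D(j).
\]

Now use~$Y(t)\leq Y^q(t)+D(t)+\Pi\abs{z(t)-x(t)}$. After multiplication by~$\Pi$, the powers of~$\Pi$ acting on~$b(j)$ and~$D(j)$ in the last two displays lie between~$1$ and~$t-j$. Thus~\eqref{eq:recent}, \eqref{eq:eb} and~\eqref{eq:Dbound} yield
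\[
Y(t)\leq\left(\frac{MK^2}{\lambda-\alpha}\Big(\frac\rho\lambda\Big)^k+(1+M)^k\eta\right)h_t+C\R .
\]
Choose~$k$ so that the first summand in parentheses is at most~$1/4$. Since~$\alpha<\min\{1,\lambda\}$, we can then take~$n$ large, and finally~$r_0$ small, so that the second is at most~$1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii)]
Put~$\theta_0=(1-\beta/\lambda)/(2C_0(n+1))$. In Lemma~\ref{lem:core}, bound~$\zeta(s)$ by~$\theta_0h_s+(\zeta(s)-\theta_0h_s)_+$. The terms~$\theta_0h_s$ contribute at most~$h_t/2$ to~$C_0\R(t)$. By~\eqref{eq:orlicz} and~\eqref{eq:zetanorm}, every tube therefore satisfies
\begin{equation}\label{eq:rec}
\E Z(t)\leq C_0\sum_{j=0}^{t-1}\beta^j\left(\sum_{i=0}^{j\wedge n}\Pi^i\psi(t-j)+\sum_{i=1}^{j\wedge n}\Pi^i\,\E Z(t-j)\right)
\end{equation}
for~$1\leq t\leq T$, where~$\psi_w(s)=2(\deg w)^{-1/2}\exp(-\theta_0^2h_s^2\deg w)$.

Substituting~\eqref{eq:rec} into itself repeatedly, we obtain
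\[
\E Z(t)\leq\sum_{0\leq s\leq j<t}c_{s,j}\,\Pi^s\psi(t-j)
\]
with non-negative coefficients~$c_{s,j}$. A term produced by~$m$ substitutions corresponds to a decomposition~$s=i_0+\dots+i_m$ with~$i_0\geq0$ and~$i_1,\dots,i_m\geq1$. There are~$\binom sm$ such decompositions. Summing over the~$m+1$ time lags gives
\[
\sum_jc_{s,j}\leq\sum_{m=0}^s\binom sm\Big(\frac{C_0}{1-\beta}\Big)^{m+1}\leq\Big(1+\frac{C_0}{1-\beta}\Big)^{s+1}.
\]
Since~$Y\leq1$, we may assume~$u\leq1$. Then
\begin{equation}\label{eq:tube}
h_{t-j}=r_0\min\{1,u\lambda^{-j}\},\qquad0\leq j\leq t,
\end{equation}
is a tube. It satisfies~$h_t\leq u$, and~$h_{t-j}\geq r_0u_s$ for~$s\leq j\leq t$. This proves~\eqref{eq:gauss}.

Finally let~$\lambda>1$, and choose~$\lambda_1$ with~$\max\{1,\rho\}<\lambda_1<\lambda$. Apply~\eqref{eq:gauss} with~$\lambda_1$ and~$u=\lambda_1^t\sqrt{C't/\delta}$. If~$C't\geq\delta$, the left side vanishes. Otherwise the right side is at most~$tC^te^{-cC't}\delta^{-1/2}$, which is at most~$\delta^{-1/2}$ for a large constant~$C'$. Hence
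\[
\E Y_v(t)\leq\big(1+\lambda_1^t\sqrt{C't}\big)\delta^{-1/2}\leq C\lambda^t\delta^{-1/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:long}}\label{sec:long}
\noindent
The linear recursion~\eqref{eq:rec} ignores the fact that a small excess is absorbed by the tube. To use this fact, we dominate the excess by a sum of waves, one for the noise of each time step. At every step a wave is averaged by the walk, amplified, and lowered by a fixed threshold. We show that such a wave dies out at a given vertex except with probability~$2e^{-c\nu_\ve(G)}$.

Constants in this section depend only on~$M,K,r,\rho$. Since~$Y\leq1$, the bound~\eqref{eq:long} is trivial for bounded~$\delta$. We may thus assume that~$\delta$ exceeds any given constant. We begin by showing that no separate memory hypothesis is needed.

\begin{lemma}\label{lem:memory}
Suppose that~\eqref{eq:growth} holds with~$\rho<1$. Let~$k$ satisfy~$K\rho^k\leq1/4$, and suppose that~$\delta\geq4(1+M)^k$. Then~\eqref{eq:memory} holds with~$\alpha=2^{-1/k}$ and with~$2$ in place of~$K$.
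\end{lemma}

\begin{proof}
Fix~$w$ and~$s$. Obtain~$z\in[0,1]^V$ from~$x(s)$ by adding to coordinate~$w$ a number~$\eta$ with~$\abs\eta=\min\{r,1/2\}$. All entries of positive powers of~$\Pi$ are at most~$1/\delta$. By~\eqref{eq:basic} and~\eqref{eq:lip},
\[
\abs{\Gamma^k(z)_w-x_w(s+k)-\eta\,a^0_w(s,s+k)}
\leq M\abs\eta\sum_{i=0}^{k-1}(\Pi A^i)_{ww}\leq\frac{\abs\eta(1+M)^k}\delta\leq\frac{\abs\eta}4 .
\]
By~\eqref{eq:growth} we also have~$\abs{\Gamma^k(z)_w-x_w(s+k)}\leq\abs\eta/4$. Hence~$\abs{a_w^0(s,s+k)}\leq1/2$. Splitting a general product into blocks of length~$k$ proves the lemma.
\end{proof}

Enlarge~$K$ to be at least~$2$, and fix~$\lambda$ with~$\max\{\rho,\alpha\}<\lambda<1$. The results of Section~\ref{sec:gauss} now apply, and we keep their notation. Put
\[
C_1=(n+1)C_0,\quad\beta_1=\sqrt\beta,\quad H=\frac{2C_1}{1-\beta_1},\quad
\theta=\frac{r_0}{2H},\quad\ve=\frac1{2H},\quad\nu=\nu_\ve(G),
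\]
and
\[
Q=\frac1n\sum_{i=1}^n\Pi^i,\qquad\bar Q=\frac1{n+1}\sum_{i=0}^n\Pi^i .
\]
The \emph{wave} started at time~$s$ is defined by
\begin{equation}\label{eq:wave}
W_0(s)=(\bar Q\zeta(s)-\theta)_+,\qquad W_{k+1}(s)=(HQW_k(s)-\theta)_+ .
\end{equation}
This recursion resembles the one studied on trees by Derrida and Retaux~\cite{DR}, although we use no results about that model. The dispersion number enters through the following inequality.

\begin{lemma}\label{lem:dual}
Let~$P$ be a convex combination of positive powers of~$\Pi$. For every vector~$y\geq0$,
\[
\norm{\big(Py-\nu^{-1/2}\norm y_2\big)_+}_2\leq\ve\norm y_2,
\qquad\norm{Py}_\infty\leq\delta^{-1/2}\norm y_2 .
\]
\end{lemma}

\begin{proof}
By Definition~\ref{def:dispersion} and homogeneity, every~$\mu\geq0$ satisfies
\[
\norm{\mu\Pi}_2\leq\max\big\{\ve\norm\mu_2,\ \nu^{-1/2}\norm\mu_1\big\}.
\]
The same bound holds for~$\Pi^i$ by induction on~$i\geq1$, and hence for~$P$. Take~$\mu=(Py-\nu^{-1/2}\norm y_2)_+$. Then
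\[
\norm\mu_2^2=\langle\mu P,y\rangle-\nu^{-1/2}\norm y_2\norm\mu_1\leq\ve\norm\mu_2\norm y_2,
\]
which is the first claim. The second follows from Cauchy--Schwarz, since the rows of~$P$ are probability vectors with entries at most~$1/\delta$.
\end{proof}

We use Talagrand's convex distance inequality~\cite[Theorem~4.1.1]{Tal} in the following standard form. Let~$\xi$ have independent coordinates, each taking values in an interval of length one, and let~$\mathcal A\subseteq\mathbb R^V$ be closed and convex. Then, for the Euclidean distance and all~$\ell\geq0$,
\begin{equation}\label{eq:talagrand}
\P(\xi\in\mathcal A)\,\P\big(\operatorname{dist}(\xi,\mathcal A)>\ell\big)\leq e^{-\ell^2/4}.
\end{equation}

\begin{lemma}\label{lem:wave}
Put~$c_1=\theta^2/(64H^2)$. If~$\delta$ exceeds a suitable constant, then for all~$s\geq1$, $w\in V$ and~$k\geq0$ with~$4^k\delta\leq\nu$,
\[
\P\big(W_k(s)_w>0\big)\leq2\exp(-c_14^k\delta).
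\]
\end{lemma}

\begin{proof}
We condition on~$\F_{s-1}$ throughout, so that the vectors~$\phi_m$ in~\eqref{eq:zeta} are fixed. For~$\xi\in\mathbb R^V$ and a threshold~$\tau\geq0$, define
\[
F_0^\tau(\xi)=\bar Q\sum_m\abs{\Pi(\phi_m\xi)},\qquad
F_{k+1}^\tau(\xi)=HQ\big(F_k^\tau(\xi)-\tau\big)_+ .
\]
Each coordinate of~$F_k^\tau$ is continuous and convex in~$\xi$, and non-increasing in~$\tau$. Moreover~$F_k^\tau(\xi(s))\leq H^k$ and~$W_k(s)=(F_k^\theta(\xi(s))-\theta)_+$.

We first show that a change in the noise can be offset by raising the threshold. If~$\norm{\xi-\xi'}_2\leq\ell$ and~$\Delta=H\ell\nu^{-1/2}$, we claim that
\begin{equation}\label{eq:perturb}
F_k^{\tau+\Delta}(\xi)\leq F_k^\tau(\xi')+2^{-k}\ell\,\delta^{-1/2}\qquad(k\geq0).
\end{equation}
Put~$d_k=(F_k^{\tau+\Delta}(\xi)-F_k^\tau(\xi')-\Delta)_+$. By~\eqref{eq:zeta} and subadditivity of the positive part,
\begin{equation}\label{eq:diff}
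F_0^{\tau+\Delta}(\xi)-F_0^\tau(\xi')\leq\bar Q\Pi\abs{\xi-\xi'},\qquad
F_{k+1}^{\tau+\Delta}(\xi)-F_{k+1}^\tau(\xi')\leq HQd_k .
\end{equation}
The first part of Lemma~\ref{lem:dual} gives~$\norm{d_0}_2\leq\ve\ell$. As long as~$\norm{d_k}_2\leq\ell$, it also gives
\[
\norm{d_{k+1}}_2\leq H\norm{(Qd_k-\ell\nu^{-1/2})_+}_2\leq H\ve\norm{d_k}_2=\tfrac12\norm{d_k}_2 .
\]
Thus~$\norm{d_k}_2\leq2^{-k}\ve\ell$ for all~$k$. Applying the second part of Lemma~\ref{lem:dual} in~\eqref{eq:diff} proves~\eqref{eq:perturb}.

Now put
\[
\ell_k=\frac\theta{4H}\,2^k\sqrt\delta,\qquad\tau_{-1}=\frac\theta2,\qquad
\tau_k=\tau_{k-1}+H\ell_k\nu^{-1/2}.
\]
If~$4^k\delta\leq\nu$, then summing the geometric series gives~$\tau_k\leq\theta$. Since~$\ell_k^2/4=c_14^k\delta$, it suffices to prove by induction on~$k$ that
\begin{equation}\label{eq:induction}
\P\big(F_k^{\tau_k}(\xi(s))_w>\theta/2\big)\leq2e^{-\ell_k^2/4}\qquad\text{for all }w\in V.
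\end{equation}

For~$k=0$, \eqref{eq:zetanorm} gives~$\E F_0^{\tau_{-1}}(\xi(s))\leq\delta^{-1/2}$. For~$k\geq1$, the induction hypothesis and~$\tau_{k-1}\geq\theta/2$ give
\[
\E F_k^{\tau_{k-1}}(\xi(s))\leq2H^k\exp(-c_14^{k-1}\delta).
\]
If~$\delta$ exceeds a constant independent of~$k$, these bounds are all at most~$\theta/8$. By Markov's inequality, the closed convex set
\[
\mathcal A=\big\{\xi'\in\mathbb R^V:F_k^{\tau_{k-1}}(\xi')_w\leq\theta/4\big\}
\]
then contains~$\xi(s)$ with probability at least~$1/2$. If~$\operatorname{dist}(\xi(s),\mathcal A)\leq\ell_k$, then~\eqref{eq:perturb} gives
\[
F_k^{\tau_k}(\xi(s))_w\leq\frac\theta4+\frac\theta{4H}\leq\frac\theta2 .
\]
Hence~\eqref{eq:induction} follows from~\eqref{eq:talagrand}.
\end{proof}

Next we add up the waves. Fix~$v$ and~$t$. Only the pairs in the \emph{cone}
\[
\mathcal C=\{(w,s):1\leq s\leq t,\ w\in B(v,t-s)\}
\]
will matter. Indeed, if~$(w,s)\in\mathcal C$, then~$\R(s)_w$ involves only pairs in~$\mathcal C$, because~$i\leq j$ in the definition of~$\R$. The same is true of the recursion~\eqref{eq:rec}.

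\begin{lemma}\label{lem:coarse}
For all~$(w,s)\in\mathcal C$,
\[
\E(Y_w(s)-r_0)_+\leq Ce^{-c_1\delta}+C\min\big\{H^t,\ t\abs{B(v,t)}\big\}\,e^{-c_1\nu/4}.
\]
\end{lemma}

\begin{proof}
Let~$\tilde Z_w(s)=(Y_w(s)-r_0)_+$ for~$(w,s)\in\mathcal C$, and let~$\tilde Z_w(s)=0$ otherwise. Let~$\chi$ be the indicator vector of~$B(v,t)$. Since~$\lambda<1$, the constant sequence~$r_0$ is a tube. Lemma~\ref{lem:core} gives, for~$1\leq s\leq t$,
\begin{equation}\label{eq:threshold}
\tilde Z(s)\leq\chi\cdot\left(C_1\sum_{i=1}^s\beta^{s-i}\bar Q\zeta(i)
+C_1\sum_{j=1}^{s-1}\beta^jQ\tilde Z(s-j)-\frac{r_0}2\right)_+ .
\end{equation}
Confine the waves to the ball by setting
\[
\tilde W_0(i)=\chi\cdot W_0(i),\qquad\tilde W_{k+1}(i)=\chi\cdot(HQ\tilde W_k(i)-\theta)_+ .
\]
Then~$\tilde W_k(i)\leq W_k(i)$. We claim that
\begin{equation}\label{eq:superpose}
\tilde Z(s)\leq S(s):=C_1\sum_{i=1}^s\beta_1^{s-i}\sum_{k=0}^{s-i}2^{-k}\tilde W_k(i).
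\end{equation}
Assume this at all times before~$s$. Since~$\sum_{j\geq1}(\beta/\beta_1)^j\leq1/(1-\beta_1)$, the definition of~$H$ gives
\[
C_1\sum_{j=1}^{s-1}\beta^jQ\tilde Z(s-j)
\leq C_1\sum_{i=1}^{s-1}\beta_1^{s-i}\sum_{k=0}^{s-i-1}2^{-k-1}HQ\tilde W_k(i).
\]
On~$B(v,t)$ we have~$\bar Q\zeta(i)\leq\tilde W_0(i)+\theta$ and~$HQ\tilde W_k(i)\leq\tilde W_{k+1}(i)+\theta$. On this ball, the first two terms in the parentheses of~\eqref{eq:threshold} therefore add up to at most
\[
S(s)+\frac{2C_1\theta}{1-\beta_1}=S(s)+\frac{r_0}2 .
\]
This proves~\eqref{eq:superpose}.

Let~$k_*\geq0$ be the largest integer with~$4^{k_*}\delta\leq\nu$, so that~$4^{k_*}\delta>\nu/4$. Recall that~$W_k(i)\leq H^k$. By Lemma~\ref{lem:wave}, the terms of~$S(s)$ with~$k\leq k_*$ have total expectation at most
\[
C\sum_{k\geq0}H^ke^{-c_14^k\delta}\leq Ce^{-c_1\delta}.
\]

We bound the effect of the other terms in two ways. First, $W_k(i)\leq(HQ)^{k-k_*}W_{k_*}(i)$ for~$k>k_*$, so that~$\E W_k(i)\leq2H^ke^{-c_1\nu/4}$. As~$k\leq t$, these terms have total expectation at most~$CH^te^{-c_1\nu/4}$. Second, outside an event of probability at most~$2t\abs{B(v,t)}e^{-c_1\nu/4}$, all the vectors~$\tilde W_{k_*}(i)$ with~$1\leq i\leq t$ vanish. In that case all terms with~$k>k_*$ vanish too. On the exceptional event we use~$\tilde Z\leq1$.
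\end{proof}

It remains to pass from the fixed scale~$r_0$ to the scale~$\delta^{-1/2}$. This takes only logarithmically many steps of~\eqref{eq:rec}.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Assume~\eqref{eq:horizon} with~$c\leq c_1/(8+8\log H)$. Since~$\nu\geq\delta$, Lemma~\ref{lem:coarse} gives
\begin{equation}\label{eq:coarse}
\E(Y_w(s)-r_0)_+\leq Ce^{-c_1\delta/8}\qquad\text{for all }(w,s)\in\mathcal C .
\end{equation}
Let~$\delta^{-1/2}\leq u\leq1$, and let~$Z$ be the excess over the tube~\eqref{eq:tube}. Let~$J$ be the least integer~$j\geq0$ with~$u\lambda^{-j}\geq1$. Then~$J\leq1+C\log\delta$. Define
\[
m_j=\max\big\{\E Z_w(s):(w,s)\in\mathcal C,\ s\leq t-j\big\},
\]
where an empty maximum is zero. For~$s\leq t-J$ we have~$h_s=r_0$, so~\eqref{eq:coarse} bounds~$m_J$. For~$j<J$ and~$s\leq t-j$ we have~$h_s\geq r_0u\lambda^{-j}$. With~$c_2=\theta_0^2r_0^2$, the recursion~\eqref{eq:rec} therefore gives
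\[
m_j\leq C\delta^{-1/2}\exp(-c_2\delta u^2\lambda^{-2j})+Cm_{j+1}\qquad(0\leq j<J).
\]
Consequently,
\[
\E(Y_v(t)-u)_+\leq m_0\leq\delta^{-1/2}\sum_{j\geq0}C^{j+1}\exp(-c_2\delta u^2\lambda^{-2j})+C^{J+1}e^{-c_1\delta/8}.
\]
Since~$\delta u^2\geq1$, we have~$\delta u^2\lambda^{-2j}\geq\delta u^2+\lambda^{-2j}-1$. So the series is at most~$Ce^{-c_2\delta u^2}$. The factor~$C^{J+1}$ is bounded by a polynomial in~$\delta$, so the last term is at most~$C\delta^{-1/2}e^{-c_1\delta/16}$. Markov's inequality now gives
\[
\P(Y_v(t)\geq2u)\leq m_0/u\leq Ce^{-c\delta u^2}.
\]
For~$u<\delta^{-1/2}$ this bound holds after enlarging~$C$, and for~$u>1$ its left side is zero. This proves~\eqref{eq:long}. Integrating over~$u$ gives the bound on the expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
\noindent
Concentration is lost when the noise happens to fill a set that can sustain itself. In a $d$-regular graph, call a non-empty set~$S$ a \emph{$\kappa$-trap} if each of its vertices has at least~$\kappa d$ neighbors in~$S$. Let~$\operatorname{trap}_\kappa(G)$ be the smallest size of a $\kappa$-trap. The next lemma combines a truncation familiar from the study of small-set expansion~\cite{ABS} with the eigenvalue bound for degenerate graphs~\cite{Hayes}.

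\begin{lemma}\label{lem:traps}
For every regular graph~$G$ and every~$\ve\in(0,1)$,
\[
\tfrac18\operatorname{trap}_{\ve^4/64}(G)\leq\nu_\ve(G)\leq\ve^{-2}\operatorname{trap}_\ve(G).
\]
\end{lemma}

\begin{proof}
The matrix~$\Pi$ is symmetric. If~$\mu$ is uniform on an $\ve$-trap, then~$\mu\Pi\geq\ve\mu$. This gives the upper bound.

For the lower bound, let~$\mu$ attain the minimum~$\nu=\nu_\ve(G)$, and put~$\phi=\mu+\Pi\mu$. Then
\[
\norm\phi_1=2,\qquad\norm\phi_2^2\leq\frac4{\ve^2\nu},\qquad
\langle\phi,\Pi\phi\rangle\geq2\norm{\Pi\mu}_2^2=\frac2\nu .
\]
The support~$S$ of~$\psi=(\phi-1/(4\nu))_+$ has at most~$8\nu$ elements. Since~$\psi_v\psi_w\geq\phi_v\phi_w-(\phi_v+\phi_w)/(4\nu)$, we have
\begin{equation}\label{eq:rayleigh}
\langle\psi,\Pi\psi\rangle\geq\frac1\nu\geq\frac{\ve^2}4\norm\psi_2^2 .
\end{equation}
In particular~$S$ is not empty. Put~$\kappa=\ve^4/64$, and suppose that~$S$ contains no $\kappa$-trap. By removing vertices one at a time, we can order~$S$ so that each vertex has fewer than~$\kappa d$ later neighbors. Summing over the edges~$vw$ inside~$S$ with~$v$ before~$w$, we find
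\[
d\langle\psi,\Pi\psi\rangle=2\sum\psi_v\psi_w
\leq\sum\big(\kappa^{-1/2}\psi_v^2+\kappa^{1/2}\psi_w^2\big)<2\sqrt\kappa\,d\norm\psi_2^2 .
\]
This contradicts~\eqref{eq:rayleigh}.
\end{proof}

We also record a direct consequence of Definition~\ref{def:dispersion}, valid on all graphs:
\begin{equation}\label{eq:criterion}
\norm{\mu\Pi}_2^2\leq\frac{\ve^2}2\norm\mu_2^2+\frac1m\ \text{ for all probability vectors }\mu
\quad\Longrightarrow\quad\nu_\ve(G)\geq\frac m2 .
\end{equation}
The proof of part~(ii) below is an instance of the classical nucleation-and-growth mechanism, see~\cite{DS}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Construct the threshold process from independent uniform variables~$U_w(s)$ on~$[0,1]$, by setting~$X_w(s)=1$ if and only if~$U_w(s)\leq g(X_{N_w}(s-1))$. Say that a set~$S$ is \emph{seeded} at time~$s$ if~$U_w(s)\leq\kappa/4$ for all~$w\in S$. A seeded set is fully occupied at that time.

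(i) By Lemma~\ref{lem:traps} there is a $\kappa$-trap~$S$ with~$\abs S\leq8\nu_\ve(G)$. The hypothesis gives~$t\geq(4/\kappa)^{\abs S}$. Hence~$S$ is seeded at one of the times~$1,\dots,t$ with probability at least~$1-e^{-1}$. A fully occupied $\kappa$-trap stays fully occupied. On this event every~$v\in S$ has~$X_{N_v}(t)\geq\kappa$, whereas~$x_{N_v}(t)=\kappa/4$.

(ii) In the tensor product, two pairs are adjacent when both coordinates are adjacent. Thus~$\Pi=\Pi_1\otimes\Pi_2$, where~$\Pi_i$ is the transition matrix of~$G_i$. For a vertex~$o$ of~$G_2$, call~$V(G_1)\times\{o\}$ the \emph{fiber} over~$o$. Let~$\mu_o$ be the restriction of a probability vector~$\mu$ to this fiber. Since~$\Pi_2$ has Euclidean norm one,
\[
\norm{\mu\Pi}_2^2\leq\sum_o\norm{\mu_o\Pi_1}_2^2
\leq\sum_o\Big(\frac{\norm{\mu_o}_1^2}m+\frac{\ve^2}4\norm{\mu_o}_2^2\Big)
\leq\frac1m+\frac{\ve^2}4\norm\mu_2^2 .
\]
By~\eqref{eq:criterion},~$\nu_\ve(G)\geq m/2$.

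Each vertex has one third of its neighbors in each of three fibers. So if the fiber over~$o$ is fully occupied at some time, the fibers over the neighbors of~$o$ are fully occupied one step later.

Let~$v$ lie over~$o$, and let~$B_2$ be the ball of radius~$t$ around~$o$ in~$G_2$. Take~$o'\in B_2$ at distance~$l$ from~$o$, and take~$0\leq i<t$. There is a walk of length~$l+2i$ from~$o'$ to~$o$. If the fiber over~$o'$ is seeded at time~$3t-1-l-2i\geq1$, then the fiber over~$o$ is fully occupied at time~$3t-1$. It follows that~$X_{N_v}(3t)=1$ and~$Y_v(3t)=11/12$. These~$t\abs{B_2}$ seeding events are independent, and each has probability~$12^{-m}$. Therefore
\[
\P(Y_v(3t)\geq1/2)\geq1-e^{-1}\qquad\text{whenever }t\abs{B_2}\geq12^m .
\]
If~$\log(t\abs{B(v,t)})\geq6\nu_\ve(G)\geq3m$, then~$\abs{B(v,t)}\leq m\abs{B_2}$ gives~$t\abs{B_2}\geq e^{3m}/m\geq12^m$. If~$G_2$ has girth greater than~$8m$ and~$t=4m$, then~$\abs{B_2}\geq2^t\geq12^m$.
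\end{proof}

\section{Application I: The Deterministic Method at Long Times}\label{sec:method}
\noindent
Corollary~1 of~\cite{SMB} shows that~$x_v(t)$ approximates the occupation probability of~$v$ on bounded time intervals. For stable trajectories this extends to the whole range~\eqref{eq:horizon}.

\begin{corollary}\label{cor:marginal}
Under the hypotheses of Theorem~\ref{thm:long}, including~\eqref{eq:horizon},
\[
\abs{\P(X_v(t)=1)-x_v(t)}\leq C\delta^{-1/2},
\]
where~$C$ depends only on~$M,K,r,\rho$.
\end{corollary}

\begin{proof}
We may assume that~$\delta$ is large. By~\eqref{eq:duhamel} and Lemma~\ref{lem:memory}, the left side is at most~$2M\sum_{s=1}^t\alpha^{t-s}\,\E Y_v(s-1)$. Condition~\eqref{eq:horizon} also holds at all earlier positive times, so Theorem~\ref{thm:long} bounds each expectation.
\end{proof}

Near a constant equilibrium, stability can be checked without reference to the graph.

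\begin{proposition}[Attracting Equilibria]\label{prop:fixed}
Suppose that~$\gamma(p,p)=p$, that~$f$ and~$g$ are continuously differentiable near~$p$, and that
\begin{equation}\label{eq:fixed}
\abs{1-f(p)-g(p)}+\abs{(1-p)g'(p)-pf'(p)}<1 .
\end{equation}
There is~$r_1>0$, independent of~$G$, with the following property. If~$\norm{x(T)-p}_\infty\leq r_1$ for some~$T$, then the deterministic process is stable, with constants depending only on~$f,g,p,T$.
\end{proposition}

\begin{proof}
The left side of~\eqref{eq:fixed} is the value of~$\abs{\partial_1\gamma}+\abs{\partial_2\gamma}$ at~$(p,p)$. Choose~$\rho\in(0,1)$ and~$r_1>0$ so that this function is at most~$\rho$ when both arguments are within~$2r_1$ of~$p$. In the supremum norm, $\Gamma$ is then a $\rho$-contraction on the ball of radius~$2r_1$ around~$p$ in~$[0,1]^V$, and it fixes the center. Before time~$T$, a perturbation grows at most by the factor~$1+M$ per step. Hence~\eqref{eq:growth} holds with~$r=r_1(1+M)^{-T}$ and~$K=((1+M)/\rho)^T$.
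\end{proof}

\begin{example}[Supercritical SIS epidemic]
Let~$f(y)=f_0$ and~$g(y)=g_0y$, where~$0<f_0<g_0\leq1$, and start with all vertices infected. Put~$p=1-f_0/g_0$. The vector~$x(t)$ is constant across vertices, and
\[
x(t+1)-p=(x(t)-p)(1-g_0x(t)).
\]
So~$x(t)$ decreases to~$p$ at a speed independent of~$G$. The left side of~\eqref{eq:fixed} equals~$1-g_0+f_0<1$. Thus Theorem~\ref{thm:long} and Corollary~\ref{cor:marginal} apply on every graph, with constants depending only on~$f_0$ and~$g_0$. The map~$\Gamma$ is not a global contraction here, since it also fixes~$0$.
\end{example}

\section{Application II: Families of Graphs}\label{sec:families}
\noindent
On regular graphs the bound~\eqref{eq:source} depends on the graph only through the degree. The range~\eqref{eq:horizon} is sensitive to much more of its structure.

\begin{corollary}[Concentration Times]\label{cor:families}
Suppose that the deterministic process is stable, and let~$\ve$ be as in Theorem~\ref{thm:long}. With constants~$c,C>0$ depending only on~$M,K,r,\rho$, the bound~\eqref{eq:long} holds at every vertex in each of the following cases:
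\begin{enumerate}[(i)]
\item any two distinct vertices have at most~$m\geq1$ common neighbors, and~$t\leq c\delta^2/m$;
\item $G$ is an $\ve$-expander, and~$t\leq e^{c\abs V}$;
\item $G$ is the hypercube~$\{0,1\}^d$, and~$t\leq\exp(2^{cd})$;
\item $G$ is the line graph of the complete graph on~$n\geq3$ vertices, and~$t\leq e^{cn}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume that~$\delta$ is large. In case~(i),
\[
\norm{\mu\Pi}_2^2=\sum_{v,w}\mu_v\mu_w\frac{\abs{N_v\cap N_w}}{\deg v\,\deg w}
\leq\frac{\norm\mu_2^2}\delta+\frac m{\delta^2},
\]
so~\eqref{eq:criterion} gives~$\nu_\ve(G)\geq\delta^2/(2m)$. In case~(ii), \eqref{eq:criterion} gives~$\nu_\ve(G)\geq\abs V/2$.

For~(iii), a non-empty subgraph of the hypercube with minimum degree~$k$ has at least~$2^k$ vertices. This follows by induction, on splitting the subgraph along a coordinate that is not constant on it. Lemma~\ref{lem:traps} then gives~$\nu_\ve(G)\geq2^{\ve^4d/64}/8$. In case~(iv) we use~$\nu_\ve(G)\geq\delta=2n-4$.

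Condition~\eqref{eq:horizon} now holds through its first term in case~(i). In the other cases it holds through its second term, since~$\abs{B(v,t)}\leq\abs V$.
\end{proof}

Case~(iv) is the setting of dynamic random graphs. The time scales in~(ii)--(iv) are of the right type. Indeed, Theorem~\ref{thm:sharp}(i) with~$\ve=1/2$ gives one stable process that loses concentration by the times~$e^{C\abs V}$, $\exp(C2^d)$ and~$e^{Cn}$, respectively. For the first two we use~$\nu_{1/2}(G)\leq\abs V$. For the third we use Lemma~\ref{lem:traps}, since the~$n-1$ edges at a vertex of the complete graph form a $1/2$-trap.

\section{Discussion and Concluding Remarks}
\noindent
We close with the scope of the results and some questions that they leave open.

\subsection{Large graphs and large times}
It is pointed out in~\cite{SMB} that the limits of large graphs and large times need not commute. For stable trajectories, Theorem~\ref{thm:long} gives a joint regime in which the deterministic process remains accurate. Theorem~\ref{thm:sharp} shows what can happen beyond it: a rare event of cost~$e^{-C\nu_\ve(G)}$ occurs somewhere in the past of~$(v,t)$ and spreads to~$v$. Our estimates concern one vertex and one time. They do not say that all neighborhood averages are accurate at once, and this is why no relation between~$\delta$ and~$\abs V$ is needed.

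\subsection{Open directions}
The converse in Theorem~\ref{thm:sharp}(ii) is proved for a class of product graphs. The converse in part~(i) holds on all regular graphs, but it does not see the volume term, and its~$\ve$ need not be the one that Theorem~\ref{thm:long} provides for the same rule. We do not determine the exact lifetime for a given rule on a given graph. For trajectories that are not stable, such as those of the voter model, we prove only Theorem~\ref{thm:gauss}. Finally, we have not treated the polynomial observables of~\cite[Theorem~2]{SMB}. A long-time version of that theorem would give control of subgraph densities in dynamic random graphs.

\begin{thebibliography}{99}

\bibitem{SMB} D.~Sclosa, M.~Mandjes and C.~Bick,
\emph{A random-walk concentration principle for occupancy processes on finite graphs}, arXiv:2410.06807.

\bibitem{BMP} A.~D.~Barbour, R.~McVinish and P.~K.~Pollett,
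\emph{Connecting deterministic and stochastic metapopulation models}, arXiv:1401.7064.

\bibitem{HMP} L.~Hodgkinson, R.~McVinish and P.~K.~Pollett,
\emph{Normal approximations for discrete-time occupancy processes}, arXiv:1801.00542.

\bibitem{SK} A.~Sridhar and S.~Kar,
\emph{Mean-field approximations for stochastic population processes with heterogeneous interactions}, arXiv:2101.09644.

\bibitem{KR} D.~Keliger and B.~R\'ath,
\emph{Concentration and mean field approximation results for Markov processes on large networks}, arXiv:2408.16908.

\bibitem{BW} M.~Bena\"im and J.~W.~Weibull,
\emph{Deterministic approximation of stochastic evolution in games}, Econometrica \textbf{71} (2003).

\bibitem{CC} S.~Chan-Ashing and Q.~Cormier,
\emph{Metastable confinement of particle systems near linearly stable McKean--Vlasov equilibria}, arXiv:2610.13655.

\bibitem{BBL} A.~D.~Barbour, G.~Brightwell and M.~Luczak,
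\emph{Long-term concentration of measure and cut-off}, arXiv:1902.00822.

\bibitem{LP} P.~Le~Bris and C.~Poquet,
\emph{A note on uniform in time mean-field limit in graphs}, arXiv:2211.11519.

\bibitem{Cop} F.~Coppini,
\emph{Long time dynamics for interacting oscillators on graphs}, arXiv:1908.01520.

\bibitem{CMQR} E.~Cruciani, H.~A.~Mimun, M.~Quattropani and S.~Rizzo,
\emph{Phase transition of the $k$-majority dynamics in biased communication models}, arXiv:2007.15306.

\bibitem{DG} D.~De~Gaspari,
\emph{Fredrickson Andersen model and noisy majority vote process on nonamenable graphs}, arXiv:2508.06935.

\bibitem{GMT} S.~Goel, R.~Montenegro and P.~Tetali,
\emph{Mixing time bounds via the spectral profile}, Electron. J. Probab. \textbf{11} (2006).

\bibitem{DR} B.~Derrida and M.~Retaux,
\emph{The depinning transition in presence of disorder: a toy model}, J. Stat. Phys. \textbf{156} (2014).

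\bibitem{Tal} M.~Talagrand,
\emph{Concentration of measure and isoperimetric inequalities in product spaces}, Publ. Math. IH\'ES \textbf{81} (1995).

\bibitem{ABS} S.~Arora, B.~Barak and D.~Steurer,
\emph{Subexponential algorithms for unique games and related problems}, J. ACM \textbf{62} (2015).

\bibitem{Hayes} T.~P.~Hayes,
\emph{A simple condition implying rapid mixing of single-site dynamics on spin systems}, Proc. 47th IEEE Symposium on Foundations of Computer Science (2006).

\bibitem{DS} P.~Dehghanpour and R.~H.~Schonmann,
\emph{A nucleation-and-growth model}, Probab. Theory Related Fields \textbf{107} (1997).

\end{thebibliography}

\end{document}
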